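# A SHORT PROOF OF CONVERGENCE FOR MARROQUIN'S WINNER-TAKE-ALL NETWORK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short proof of Marroquin's convergence theorem for a winner-take-all stereo network. Under his condition on the boundaries of the regions, every non-occluded site carries its true disparity, and no other, after at most $K$ iterations, where $K$ is the largest diameter of a cluster of false targets. If the false targets at occluded sites are isolated, as the original proof assumes, the whole network is then at a fixed point. The proof is one induction, based on one chain of inequalities. We also show that the printed statement needs both qualifications: "less than $K$" must read "at most $K$", and without some assumption on the occluded sites the network can oscillate there forever.

## 1. Introduction.

This paper is concerned with the convergence of a cooperative algorithm that recovers disparity from a random dot stereogram.

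Marr and Poggio [MP1] proposed a network of linear threshold elements for this task, and a probabilistic analysis of it was given in [MP2]. Marroquin [M1] replaced the threshold elements by winner-take-all units (see [F1]). His Theorem 1 gives a deterministic guarantee for the resulting network, with a bound on the number of iterations.

The idea that false matches are worn away from the outside is due to [M1]. The proof given there examines the first iteration in four cases: the true cell and a wrong cell, each at an interior site and at a boundary site. It then appeals to a recursion on the shrinking clusters. We show directly that *a wrong cell which is on at time $t$ lies at the centre of a square of false targets of side $2t+1$*. The four cases become one chain of inequalities, and no cluster has to be followed in time.

Read literally, the theorem of [M1] is false in two respects. Its count of iterations is off by one, and it omits an assumption on occluded sites that its proof uses. We prove the theorem with these two corrections, and show in Appendix A that neither can be dropped. The argument uses no outside result.

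The proof in [M1] is the only earlier one we have been able to examine. As we recall, the thesis [M2] returns to these networks, but we could not consult it.

## 2. The Problem.

Let $\Omega$ be a finite subset of the square lattice, $Q$ a finite set of disparities, and $F_L,F_R$ two binary images. A site $x\in\Omega$ is *matched* in layer $d\in Q$ if

$$F_R(x_1+d,x_2)=F_L(x_1,x_2).$$

We write $H_d$ for the set of sites matched in layer $d$.

The stereogram portrays disjoint non-occluded regions $R_1,\ldots,R_n\subseteq\Omega$, with disparities $d_1,\ldots,d_n$, so that $R_j\subseteq H_{d_j}$. The other sites of $\Omega$ are *occluded*. A *false target* is a match at an occluded site, or a match at a site of $R_j$ in a layer $d\ne d_j$. The problem is to find the true disparity at each non-occluded site, using only the sets $H_d$.

## 3. Winner-take-all Networks.

We use the following notation.

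1. $B_t(x)=\{y:\max(|y_1-x_1|,|y_2-x_2|)\le t\}$ is the square of side $2t+1$ centred at $x$. The set $N_x=B_1(x)-\{x\}$ consists of the eight neighbours of $x$.

2. The *interior* of a finite set $A$ is $I(A)=\{x\in A:N_x\subseteq A\}$. Its *diameter*, in the sense of [M1], is the least $k$ with $I^k(A)=\emptyset$. Thus $B_t(x)$ has diameter $t+1$.

3. $K$ is the largest diameter of a connected subset of any of the sets $R_j\cap H_d$ with $d\neq d_j$. If these sets are all empty, $K=0$.

4. A false target $(x,d)$ is *isolated* if $N_x\cap H_d=\emptyset$.

The network has a binary cell $C_{x,d}$ for each site and layer. Initially $C_{x,d}(0)=C^0_{x,d}$, which is $1$ if $x\in H_d$ and $0$ otherwise. Let $S_d(t)=\{x:C_{x,d}(t)=1\}$. For a constant $\alpha>8$, all the sites of $\Omega$ are updated in parallel by

$$C_{x,d}(t+1)=\begin{cases}C^0_{x,d},&\text{if } u_{x,d}(t)=\max_{d'\in Q}u_{x,d'}(t)\\ 0,&\text{otherwise}\end{cases}\tag{1}$$

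$$\text{where}\quad u_{x,d}(t)=\alpha C^0_{x,d}+|N_x\cap S_d(t)|.$$

Cells outside $\Omega$ keep their initial values. They may be all off, or they may form a frame of matches as in Remark 4 of [M1], in which case $H_d$ includes those matches.

Call $|N_x\cap S_d(t)|$ the number of *votes* for $d$ at $x$. Since $\alpha>8$, rule (1) says: *among the layers in which $x$ is matched, those with the most votes are turned on, and every other cell at $x$ is turned off.* In particular, $S_d(t)\subseteq H_d$ for all $t$.

The hypothesis on the boundaries, condition (18) of [M1], is that for all $j$, all $d\neq d_j$ and all $x\in R_j\cap H_d$,

$$|N_x\cap R_j|<8\quad\Longrightarrow\quad|N_x\cap H_d|<|N_x\cap R_j|.\tag{2}$$

**Theorem 1:** Suppose that (2) holds. Then:

(i) For $t\ge K$ and $x\in R_j$, we have $C_{x,d_j}(t)=1$, and $C_{x,d}(t)=0$ for all $d\ne d_j$.

(ii) At an occluded site, the only cells ever on are false targets. If the site has any, at least one is on at each time. If they are all isolated, they all stay on.

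Consequently, if all false targets at occluded sites are isolated, the network reaches a fixed point satisfying (i) and (ii) in at most $K$ iterations.

**Proof:**

Fix a region $R=R_j$, with disparity $e=d_j$. We prove by induction on $t$ that for all $x\in R$ and $d\neq e$,

$$x\in S_e(t),\qquad\text{and}\qquad x\in S_d(t)\ \Longrightarrow\ B_t(x)\subseteq R\cap H_d.\tag{3}$$

This is clear for $t=0$. Assume it for $t$, and let $x\in R$. Suppose that $x$ is matched in a layer $d\ne e$ which has at least as many votes at $x$ as $e$ has. Then

$$|N_x\cap R|\ \le\ |N_x\cap S_e(t)|\ \le\ |N_x\cap S_d(t)|\ \le\ |N_x\cap H_d|.\tag{4}$$

By (2), the first of these numbers must be $8$, so all four equal $8$. Hence no matched layer has more votes than $e$, and $x\in S_e(t+1)$.

Moreover, if $x\in S_d(t+1)$ with $d\neq e$, then (4) applies to $d$, and gives $N_x\subseteq R\cap S_d(t)$. By induction, $R\cap H_d$ contains $B_t(y)$ for every $y\in N_x$, and it also contains $x$. These eight squares and $x$ cover $B_{t+1}(x)$, which proves (3).

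The square in (3) is connected and has diameter $t+1$, so it can lie in $R\cap H_d$ only when $t<K$. This gives (i).

The first two assertions of (ii) are immediate from the rule. For the third, isolated false targets always have zero votes, so they tie and all stay on. The last sentence of the theorem follows from (i) and (ii). ■

**Remarks:**

1. Rule (1) is algorithm (17) of [M1]. The sum printed there has $C_{x,d}$ where $C_{y,d}$ is meant. We exclude $x$ from $N_x$, as the number $8$ in (18) requires.

2. Our $K$ counts only clusters inside a single region. Letting clusters cross boundaries, or truncating neighbourhoods at the edge of $\Omega$, can only increase their diameters. The bound therefore holds for those readings of [M1] as well.

3. The proof in [M1] takes for granted that occluded regions hold no dense set of matches, and it treats only isolated ones. This is the assumption in the last sentence of Theorem 1. Part (i) does not need it.

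4. A recursion on shrinking clusters has to check that a cell which has been turned off stays off. This is not a general property of (1), as Appendix A shows. Statement (3) avoids the question, because it refers only to the fixed sets $R$ and $H_d$.

5. The correspondence between repeated removal of boundaries and distance to the complement is classical in digital geometry [R1], [R2]. We have taken from it the use of the squares $B_t(x)$.

The implication in (3) can be reversed, which gives the state of the non-occluded sites in closed form.

**Corollary 1:** Suppose that (2) holds, and let $x\in R_j$ and $d\ne d_j$. Then $C_{x,d}(t)=1$ if and only if $B_t(x)\subseteq R_j\cap H_d$. The first time at which all non-occluded sites are correct is exactly $K$.

**Proof:**

We need only the "if" part, which is clear for $t=0$. If $B_{t+1}(x)\subseteq R_j\cap H_d$, then by induction all eight neighbours of $x$ lie in $S_d(t)$. So $d$ has the greatest possible number of votes, and $x\in S_d(t+1)$.

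Finally, $I^t(A)=\{x:B_t(x)\subseteq A\}$ for any set $A$. Hence, if $K\geq1$, some set $R_j\cap H_d$ with $d\neq d_j$ contains a square $B_{K-1}(x)$, and a wrong cell is on at time $K-1$. ■

The assumption on occluded sites can also be weakened, at the cost of allowing two iterations when $K<2$. Call a site *ambiguous* if it is matched in more than one layer.

**Corollary 2:** Suppose that (2) holds, and that no two neighbouring ambiguous occluded sites are matched in a common layer. Then the network reaches a fixed point in at most $\max(K,2)$ iterations.

**Proof:**

An occluded site that is not ambiguous never changes, by (ii). Let $x$ be an ambiguous occluded site, and let $y$ be a neighbour matched in a common layer with $x$. Either $y$ is outside $\Omega$, or it is occluded and not ambiguous, or it belongs to some $R_j$. In the first two cases $y$ never changes. In the third, $B_1(y)\not\subseteq R_j$, so by (3) only the true cell at $y$ is on for $t\geq1$.

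The votes for the layers matched at $x$ are thus constant for $t\ge1$, and the state of $x$ is constant for $t\geq2$. Part (i) accounts for the other sites. ■

## 4. Conclusions.

Under condition (2), a wrong layer can never defeat the true one at a non-occluded site, and it can tie only by eight votes to eight. This single observation gives both the correctness of Marroquin's network on the non-occluded regions and the exact time it takes there. Condition (2) does not control the occluded sites. Convergence on those needs a separate assumption, such as the one implicit in [M1] or the weaker one of Corollary 2.

## Appendix A: The Two Corrections Are Necessary.

Take $Q=\{0,3\}$, with all cells outside $\Omega$ off. Any prescribed sets $H_0,H_3\subseteq\Omega$ arise from a pair of binary images. Indeed, in each row the comparisons that define these sets are between consecutive terms of three disjoint sequences of the form

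$$F_R(i),\ F_L(i),\ F_R(i+3),\ F_L(i+3),\ \ldots$$

and each term can be chosen equal to, or different from, the one before it.

### A.1. The Number of Iterations.

Let $\Omega$ be a square of side $5$ forming one region of disparity $0$, with a single false target at its centre. Condition (2) holds and $K=1$. The initial state is not a fixed point, so the network does not converge in fewer than $K$ iterations.

### A.2. An Oscillation at Occluded Sites.

Let $\Omega=\{-4,\ldots,4\}\times\{0,\ldots,5\}$. Give the columns $x_1\le-2$ disparity $3$, and the columns $x_1\geq2$ disparity $0$. These two regions lie side by side in the right image, and the three middle columns of $\Omega$ are occluded.

Place false targets only at the sites $p_r=(0,r)$, $1\le r\le4$, in the layers shown in the first row of the table. Condition (2) holds vacuously. It would still hold if the occluded strip were counted as a region, or as part of one, since each $p_r$ has all its neighbours in the strip.

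| Layers that are on | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
|---|---|---|---|---|
| $t=0$ | $0$ | $0,3$ | $0,3$ | $3$ |
| $t=1$ | $0$ | $0$ | $3$ | $3$ |
| $t=2$ | $0$ | $0,3$ | $0,3$ | $3$ |

The sites $p_1$ and $p_4$ have one match each and never change. At $t=0$, layer $0$ wins at $p_2$, and layer $3$ wins at $p_3$, each by two votes to one. At $t=1$, both sites see one vote for each layer, so both layers come on again. The network has period two and never reaches a fixed point. Only one pair of sites, $p_2$ and $p_3$, violates the hypothesis of Corollary 2.

Cycles of length two are familiar in synchronous voting networks [P1]. Remark 1 of [M1] anticipates limit cycles when (2) fails; the example shows that they also occur when it holds.
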